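# Refinement Typing Beyond Value-Determined Indexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economou, Krishnaswami and Dunfield gave a sound, complete and decidable algorithm for focused refinement typing whose SMT constraints have no existential variables. It requires every quantified index to be *value-determined*. We remove that requirement for decidable index domains with computable Skolem terms, in particular for linear arithmetic with conditionals and division by constants. The typing rules are unchanged and remain semantically sound. Only indexes that a measure reads must still be determined, so that the measure is a function. Some hypothesis on the domain is necessary: over the original index language, which has no conditional, unrestricted subtyping is undecidable, even if division is added.

On value-determined programs our algorithm needs no Skolem terms, and produces one quantifier-free query in polynomial time. Over arithmetic with conditionals and division, this extends to a larger class of *linearly determined* programs, for which typing is coNP-complete. Over the same domain, typing with d ≥ 1 nested groups of unsolved quantifiers is complete for level Π^EXP_{2d} of the weak exponential hierarchy, and unrestricted typing is polynomial-time equivalent to Presburger arithmetic.

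## 1 Introduction

A specification often mentions a quantity that the program never computes. Consider a function that applies its argument two times:

```
twice f x = let y = f(x); let z = f(y); return z
```

If f increases its input by at most k, then `twice` increases its input by at most 2k. Let Nat(n) be the singleton type of the number n, and let Le(t) = ∃j. Nat(j) ∧ (j ≤ t). The specification becomes

```
twice : ∀k. ↓(∀n. Nat(n) → ↑Le(n+k)) → ∀m. Nat(m) → ↑Le(m+k+k)
```

Here ↓N classifies suspended computations, and ↑P classifies computations that return a value of type P.

Economou, Krishnaswami and Dunfield [2023], henceforth EKD, study a refinement type system with exactly these connectives. Their main result is a sound, complete and decidable typing algorithm that instantiates all quantifiers before it calls an SMT solver. It applies only when each quantified index is *value-determined*, meaning that it occurs as the measure of a value, outside all shifts. The indexes n and m qualify. The index k does not: it occurs only under shifts, and a function that satisfies one bound satisfies all larger ones. The restriction also excludes types as simple as ∃a. Nat(a+a).

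Is the restriction needed? The answer depends on the index *terms*, and not only on the index logic. We compare EKD's language L₀ of linear arithmetic, its extension L₁ by division by constants and sort coercions, and the further extension L₂ by a conditional. Quantifier-free validity is coNP-complete in all three. Yet unrestricted typing is undecidable over L₀ and L₁, and decidable over L₂.

**Contributions.** We keep EKD's typing rules and drop their condition on quantifiers, except where a measure reads the quantified index. For index domains as in Section 4.1, we prove the following.

- The resulting system is sound for EKD's denotational semantics (Theorem 5.1).
- If the domain has computable Skolem terms, as L₂ does, typing has a sound, complete and terminating algorithm that outputs one quantifier-free formula (Theorems 7.5 and 7.7).
- On value-determined programs, the algorithm needs no Skolem terms and runs in polynomial time. Over L₂ this also covers indexes determined by systems of linear equations (Theorem 7.5).
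- Over L₀ and L₁, subtyping is undecidable, already with one block of existential quantifiers (Theorem 7.9).
- Over L₂, we find the exact complexity of typing at each nesting depth of unsolved quantifiers (Theorem 7.10).

The proofs are collected in the appendix.

## 2 Overview

**Witnesses are terms.** A declarative rule instantiates a quantifier with an index term. A typing problem therefore corresponds to a first-order constraint whose existential quantifiers must be witnessed *by terms*. This can be stronger than truth. We prove that the correspondence is exact, and then work with constraints.

**Solving after focusing.** EKD solve each unknown within one focusing stage, that is, while checking one value or argument list. A suitable k for `twice` can depend on the body of the argument and on later uses of the result. We therefore keep the unknown in scope over both. We then look for a *best witness*: a term that works whenever any value works.

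**Determined linear forms.** EKD track the set of variables that a value determines. We track a vector space of linear forms. A value of type Nat(a+b) × Nat(b) determines a+b and b, and hence a. We also name intermediate solutions instead of substituting them. Eager substitution can be expensive: the chain `let xᵢ₊₁ = add(xᵢ, xᵢ)` gives xᵢ an index with 2ⁱ leaves.

**Why a conditional matters.** Without a conditional, every numeric term stays within bounded distance of a continuous function. Finding witnesses then includes the problem of filling a loop by a disk, which is undecidable. A conditional lets witnesses jump.

## 3 Example: Checking a Call to `twice`

Suppose f : ↓∀n. Nat(n) → ↑Nat(n+c) and x : Nat(b). Checking `let y = twice(f, x); return y` against ↑Le(b+d) generates

```
∃k. (∀n. ∃n'. n = n' ∧ ∃j. n'+c = j ∧ j ≤ n+k)
    ∧ ∃m. b = m ∧ ∀j'. (j' ≤ m+k+k) ⊃ ∃j''. j' = j'' ∧ j'' ≤ b+d
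```

The equations solve n', j, m and j''. What remains is equivalent to ∃k. c ≤ k ∧ k+k ≤ d, for which c is a best witness. The program checks exactly when its context entails c+c ≤ d.

For other types that EKD exclude, equations always suffice:

```
merge : ∀n,n₁,n₂. (n = n₁+n₂) ⊃ List(n₁) → List(n₂) → ↑List(n)
sqrt  : ∀d:ℤ. Real(d+d) → ↑Real(d)
```

In the first, n serves as a termination metric with no run-time argument. In the second, Real is an abstract type indexed by a dimension exponent. Both types are linearly determined over L₂ (Section 6.3).

## 4 Declarative System

This section restates EKD's system with two changes. Well-formedness is weaker, and we allow abstract indexed types.

### 4.1 Index domains

An *index domain* consists of sorts, including 𝔹 and ℕ, and first-order terms with a fixed interpretation. Propositions φ are Boolean combinations of tt, ff and atoms t = t' and t ≤ t'. A logical context Θ lists sorted variables and propositions. We write Θ ⊨ φ when φ holds under all assignments satisfying Θ.

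We always assume that Θ ⊨ φ is decidable. We also assume that, in polynomial time, sorts can be checked and a closed *default* term of any sort can be produced. Three domains are of special interest. Their numerals are binary.

- **L₀** is EKD's. It has sorts 𝔹, ℕ, ℤ and products. Its terms are built from variables, numerals, +, −, pairs, projections and propositions. Subtraction on ℕ is truncated, and we write it ∸.
- **L₁** adds floor division t ÷ k by positive numerals, and coercions between ℕ and ℤ. Negative integers are sent to 0.
- **L₂** adds `if φ then t else t'` to L₁, at every sort.

### 4.2 Types and well-formedness

```
P,Q ::= 0 | 1 | P×Q | P+Q | ↓N | {μF | α = t} | D(t₁,…,tₖ) | ∃a:τ.P | P∧φ
N,M ::= P→N | ↑P | ∀a:τ.N | φ⊃N
```

A and B range over both kinds of type, and D over abstract type constants. A *functor* F is a sum of products. Each factor is a recursive position Id or a constant type P.

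The type {μF | α = t} classifies the F-trees whose fold with the *algebra* α equals t. For each product, α has one pattern per factor, and a body that mentions only pattern variables. The pattern for Id is a variable. The pattern for a constant is a wildcard or, if the constant is ∃a.Q, may be pack(a,o), where o is a pattern for Q.

The set Ξ(A) of *value-determined variables* is defined as follows.

- It is empty for 0, 1, abstract types and shifts.
- It is the union over components for × and →, and the intersection for +.
- Assertions and guards leave it unchanged. A quantifier removes its variable.
- For {μF | α = t} it is Ξ(F), together with t if t is a variable. Here Ξ(F) is the intersection, over the products of F, of the union of Ξ over their constants.

A type is *well-formed* if it is well-sorted and a ∈ Ξ(Q) whenever pack(a,o) matches ∃a.Q. It is *value-determined* if, in addition, every quantifier binds a member of Ξ of its body. EKD admit only the value-determined types.

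### 4.3 Equivalence, extraction and unrolling

The *slots* of a type are the indexes of its inductive and abstract types, and the two sides of its atoms. We write Θ ⊢ A ≡ B when A and B differ only in their slots, and corresponding slots are equal under Θ extended by the enclosing bound variables.

*Extraction* splits A into a type A° and a context Θ_A. It passes through × and →, and moves into Θ_A every quantified variable, assertion and guard that it meets. It stops at all other connectives. A type is *simple* if Θ_A is empty, so A° is simple.

The *unrolling* of ι = {μF | α = t} keeps the sum structure of F. It replaces a product whose algebra body is t' by the following type, where R denotes the remaining factors:

```
U(no factors)            = 1 ∧ (t = t')
U(Id as b, R)            = ∃b. {μF | α = b} × U(R)
U(Q as wildcard, R)      = Q × U(R)
U(∃a.Q as pack(a,o), R)  = ∃a. U(Q as o, R)
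```

### 4.4 Subtyping and typing

```
v ::= x | ⟨⟩ | ⟨v,v⟩ | injₖ v | into(v) | {e}          h ::= x | (v:P)
e ::= return v | λx.e | let x = h(s); e | let x = (e:↑P); e
    | match h cl | rec x:(∀a:ℕ.M). e | unreachable
```

A spine s is a list of values, and cl is a list of clauses. Binders in types are renamed apart when opened. Annotations may mention variables of the initial Θ and those bound by an enclosing `rec`.

Program contexts Γ contain only simple types. We leave Θ and Γ implicit unless they change. The premise x⃗:P⃗ ▹ e ⇐ N means that e ⇐ N holds after adding each Θ_{Pᵢ} to Θ and each xᵢ:Pᵢ° to Γ. Below, t is any term of the right sort under Θ. A type is *rigid* if it is 0, 1, a sum, an inductive type or an abstract type.

```
P ≤ Q            if Q is rigid and P ≡ Q
P₁×P₂ ≤ Q₁×Q₂    if P₁ ≤ Q₁ and P₂ ≤ Q₂
P→N ≤ Q→M        if Q ≤ P and N ≤ M
↓N ≤ ↓M          if N ≤ M                ↑P ≤ ↑Q    if P ≤ Q
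P ≤ Q∧φ          if P ≤ Q and Θ ⊨ φ      φ⊃N ≤ M    if N ≤ M and Θ ⊨ φ
P ≤ ∃a.Q         if P ≤ [t/a]Q           ∀a.N ≤ M   if [t/a]N ≤ M
P ≤ Q            if P is not simple and Θ,Θ_P ⊢ P° ≤ Q
N ≤ M            if M is not simple and Θ,Θ_M ⊢ N ≤ M°

v ⇐ ∃a.P         if v ⇐ [t/a]P           v ⇐ P∧φ    if v ⇐ P and Θ ⊨ φ
x ⇐ P            if P is not headed by ∃ or ∧, and Γ(x) ≤ P
⟨⟩ ⇐ 1                                   {e} ⇐ ↓N   if e ⇐ N
⟨v₁,v₂⟩ ⇐ P₁×P₂  if v₁ ⇐ P₁ and v₂ ⇐ P₂
injₖ v ⇐ P₁+P₂   if v ⇐ Pₖ               into(v) ⇐ ι  if v ⇐ unroll(ι)

x ⇒ Γ(x)                                 (v:P) ⇒ P  if v ⇐ P

· : ↑P ≫ P
v,s : Q→N ≫ P    if v ⇐ Q and s : N ≫ P
s : φ⊃N ≫ P      if Θ ⊨ φ and s : N ≫ P
s : ∀a.N ≫ P     if s : [t/a]N ≫ P
```

If N is not simple, the only rule for e ⇐ N has the premise Θ,Θ_N ⊢ e ⇐ N°. For simple types the rules are as follows, where M^< = ↓∀a'. (a' < a) ⊃ [a'/a]M.

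```
return v ⇐ ↑P             if v ⇐ P
λx.e ⇐ P→N                if x:P ▹ e ⇐ N
let x = h(s); e ⇐ N       if h ⇒ ↓M and s : M ≫ P and x:P ▹ e ⇐ N
let x = (e':↑P); e ⇐ N    if e' ⇐ ↑P and x:P ▹ e ⇐ N
match h cl ⇐ N            if h ⇒ P and [P] cl ⇐ N
rec x:(∀a:ℕ.M). e ⇐ N     if ∀a.M ≤ N and Θ,a ⊢ x:M^< ▹ e ⇐ M
unreachable ⇐ N           if Θ ⊨ ff
```

The judgment [P] cl ⇐ N first moves the leading ∃ and ∧ of P into Θ. The clauses must then have exactly the patterns of the remaining type: none for 0, ⟨⟩ for 1, a pair for ×, both injections for +, or into(x) for ι, with x of type unroll(ι). Each branch must satisfy x⃗:P⃗ ▹ e ⇐ N for its pattern variables.

A *judgment* will mean a subtyping, value-checking or expression-checking judgment, together with its contexts. It is value-determined if all its types are, including annotations. Substitution, extraction and unrolling preserve this property. So on value-determined judgments without abstract types, our derivations are EKD's.

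## 5 Type Soundness

We use the semantics of the unrefined language from EKD [2023, §5.1]. Erased types denote cpos, and well-typed erased programs denote continuous functions. An inductive type denotes finite trees ordered leafwise, and `rec` denotes a least fixed point. We interpret each D as a discrete cpo.

Given an assignment δ, a type A denotes a subset ⟦A⟧δ of the meaning of its erasure.

- Existentials denote unions, and universals denote intersections.
- P∧φ and φ⊃N denote ⟦P⟧δ and ⟦N⟧δ if φ holds. Otherwise they denote the empty set and the whole cpo, respectively.
- P→N contains the continuous functions that send ⟦P⟧δ into ⟦N⟧δ.
- ↓N denotes ⟦N⟧δ. The type ↑P contains the computations that return a member of ⟦P⟧δ, and so excludes ⊥.
- 0, 1, products and sums have their usual meanings. D(t⃗) denotes some subset that depends only on the values of t⃗.
- {μF | α = t} contains the trees whose leaves belong to their constant types and whose fold equals t. In the fold, pack(a,o) binds a to the existential witness of its leaf.

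**Theorem 5.1 (Type Soundness; Appendix A).** *Let δ satisfy Θ, and let γ(x) ∈ ⟦Γ(x)⟧δ for every x in Γ.*

1. *If A ≤ B, then ⟦A⟧δ ⊆ ⟦B⟧δ.*
2. *If v ⇐ P, then ⟦v⟧γ ∈ ⟦P⟧δ.*
3. *If e ⇐ N, then ⟦e⟧γ ∈ ⟦N⟧δ.*

In particular, a closed expression of type ↑P does not diverge. The proof is EKD's, rechecked under the weaker well-formedness condition.

## 6 Algorithmic System

### 6.1 Constraints

```
C ::= φ | C∧C | φ⊃C | ∀a:τ.C | ∃a:τ.C
```

We write Θ ⊨ C if C is true under every assignment satisfying Θ. The stronger relation Θ ⊩ C, read "C is witnessed", is defined by

```
Θ ⊩ φ       iff Θ ⊨ φ            Θ ⊩ C∧C'  iff Θ ⊩ C and Θ ⊩ C'
Θ ⊩ φ⊃C     iff Θ,φ ⊩ C          Θ ⊩ ∀a.C  iff Θ,a ⊩ C
Θ ⊩ ∃a:τ.C  iff Θ ⊩ [t/a]C for some term t of sort τ under Θ
```

A *best witness* for a subconstraint ∃a.C is a term t, over the variables in scope, such that ∃a.C and [t/a]C agree under every assignment. A domain *has Skolem terms* if a best witness can be computed for every ∃a.C.

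### 6.2 Constraint generation

Write ∀Θ'.C for C prefixed by the variables of Θ' as universal quantifiers and its propositions as hypotheses. If P and Q differ only in their slots, and the sorts agree, Eqv(P,Q) is the conjunction of the equations between corresponding slots. Each binder of the types becomes a ∀.

The remaining functions are defined below. The first applicable equation is used, and generation *fails* if there is none.

```
Sub(P,Q) = ∀Θ_P. Sub₀(P°,Q)             Sub(N,M) = ∀Θ_M. Sub₀(N,M°)
Sub₀(P,∃a.Q) = ∃a. Sub₀(P,Q)            Sub₀(∀a.N,M) = ∃a. Sub₀(N,M)
Sub₀(P,Q∧φ) = Sub₀(P,Q) ∧ φ             Sub₀(φ⊃N,M) = φ ∧ Sub₀(N,M)
Sub₀(↓N,↓M) = Sub(N,M)                  Sub₀(↑P,↑Q) = Sub(P,Q)
Sub₀(P₁×P₂,Q₁×Q₂) = Sub₀(P₁,Q₁) ∧ Sub₀(P₂,Q₂)
Sub₀(P→N,Q→M) = Sub₀(Q,P) ∧ Sub₀(N,M)
Sub₀(P,Q) = Eqv(P,Q)   for rigid Q

Val(v,∃a.P) = ∃a. Val(v,P)              Val(v,P∧φ) = Val(v,P) ∧ φ
Val(x,P) = Sub₀(Γ(x),P)                 Val(⟨⟩,1) = tt
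Val(injₖ v,P₁+P₂) = Val(v,Pₖ)           Val(into(v),ι) = Val(v,unroll(ι))
Val({e},↓N) = Exp(e,N)
Val(⟨v₁,v₂⟩,P₁×P₂) = Val(v₁,P₁) ∧ Val(v₂,P₂)

Spine(s,∀a.N,κ) = ∃a. Spine(s,N,κ)      Spine(s,φ⊃N,κ) = φ ∧ Spine(s,N,κ)
Spine((v,s),P→N,κ) = Val(v,P) ∧ Spine(s,N,κ)
Spine(·,↑P,κ) = κ(P)

Exp(e,N) = ∀Θ_N. Exp₀(e,N°)             Exp₀(unreachable,N) = ff
Exp₀(return v,↑P) = Val(v,P)            Exp₀(λx.e,P→N) = Bind(x:P,e,N)
Exp₀(let x = h(s); e, N) = Head(h) ∧ Spine(s, M, P ↦ Bind(x:P,e,N))
                                        where h has type ↓M
Exp₀(let x = (e':↑P); e, N) = Exp(e',↑P) ∧ Bind(x:P,e,N)
Exp₀(match h cl, N) = Head(h) ∧ Match(P,cl,N)      where h has type P
Exp₀(rec x:(∀a.M). e, N) = Sub₀(∀a.M,N) ∧ ∀a. Bind(x:M^<,e,M)
```

The type of a head is Γ(x) or its annotation. We set Head(x) = tt and Head(v:P) = Val(v,P). The constraint Bind(x⃗:P⃗,e,N) is Exp(e,N), computed with each xᵢ:Pᵢ° added to Γ and prefixed by each ∀Θ_{Pᵢ}. Match turns the leading ∃ and ∧ of P into ∀ and ⊃, checks the patterns, and conjoins Bind over the branches.

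### 6.3 Solving equations

In L₂, a term is *linear* if it is built from variables and numerals by addition and by subtraction on ℤ. A variable of any sort is linear. In every other domain, only variables count as linear.

We work in the ℚ-vector space whose basis is the set of index variables. For linear t, let lin(t) be t without its constant part. For other terms, let lin(t) = 0. If φ is an equation t = t' between linear terms, let lin(φ) = lin(t) − lin(t'). Otherwise let lin(φ) = 0.

The solver treats each node ∃a.C separately. Let E be the set of leaves of C that are equations and lie below no ⊃ of C. The solver maintains a set S of solved variables. Initially S contains the variables in scope at the node, solved by themselves, and the ∀-bound variables of C, solved by defaults.

Let K(S) be the span of the following generators:

1. the variables in S;
2. lin(t), whenever E equates t with a term whose variables are in S;
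3. lin(φ), for φ in E.

The solver repeats two steps for as long as either applies to some u ∉ S.

- **Unit step.** If E equates u with a term t over S, solve u by t.
- **Linear step** (in L₂, for u of sort ℕ or ℤ). If u ∈ K(S), write k·u, with k > 0, as an integer combination of nonzero generators of that sort. Under E, each generator equals an integer expression over S, obtained by moving the constant parts across its equation. Solve u by the same combination of those expressions, divided by k and coerced to the sort of u.

Solutions are stored as definitions that refer to earlier solutions by name. The node is *solved* if a enters S.

To describe when this must happen, we replace Ξ(A) by a subspace Λ(A):

```
Λ(0) = Λ(1) = Λ(↓N) = Λ(↑P) = 0         Λ(P+Q) = Λ(P) ∩ Λ(Q)
Λ(P×Q) = Λ(P) + Λ(Q)                    Λ(P→N) = Λ(P) + Λ(N)
Λ(P∧φ) = Λ(P) + ⟨lin φ⟩                 Λ(φ⊃N) = Λ(N) + ⟨lin φ⟩
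Λ({μF | α = t}) = Λ(F) + ⟨lin t⟩        Λ(D(t⃗)) = ⟨lin t₁,…,lin tₖ⟩
Λ(∃a.A) = Λ(∀a.A) = the forms in Λ(A) that do not involve a
```

Here Λ(F) is the intersection, over the products of F, of the sum of Λ over their constants. A type or judgment is *linearly determined* if, for each of its quantifiers, some form in Λ of the body involves the bound variable. Induction on A gives Ξ(A) ⊆ Λ(A). Hence value-determined judgments are linearly determined, in every domain.

### 6.4 The typing algorithm

Given a judgment J with logical context Θ:

1. Generate its constraint C_J with Sub, Val or Exp. Reject if generation fails.
2. Run the solver at every existential node of C_J.
3. Use Skolem terms to obtain best witnesses for any unsolved nodes.
4. Erase all quantifiers from C_J. Add as hypotheses the propositions of Θ and the definitions of the witnesses, using fresh auxiliary names for each node. Output the resulting quantifier-free formula ψ_J.

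The algorithm *accepts* J if ψ_J is valid.

## 7 Algorithmic Metatheory

### 7.1 Decidability

**Lemma 7.1 (Small Constraints; Appendix B).** *Constraint generation takes polynomial time.*

**Lemma 7.2 (Solver Correctness; Appendix C).** *The solver takes polynomial time. If it solves a node, its solution is a best witness.*

**Lemma 7.3 (Determined Indexes Are Solved; Appendix C).** *If J is linearly determined and generation succeeds, every existential node of C_J is solved.*

**Lemma 7.4 (Skolem Terms; Appendix C).** *L₂ has Skolem terms.*

Lemma 7.3 is where unrolling needs care. The measure of a constructed value is not given directly, and must be recovered from the measures of its parts. Lemma 7.4 is a standard consequence of quantifier elimination. The lemmas immediately give the following.

**Theorem 7.5 (Decidability).**

1. *If the domain has Skolem terms, as L₂ does, then on every judgment J the algorithm rejects or outputs ψ_J.*
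2. *In any index domain, if J is linearly determined, then step 3 is not needed, and the algorithm rejects or outputs ψ_J in polynomial time.*

### 7.2 Algorithmic Soundness and Completeness

**Lemma 7.6 (Exact Generation; Appendix B).** *In any index domain, J is derivable if and only if generation succeeds and Θ ⊩ C_J.*

**Theorem 7.7 (Soundness and Completeness; Appendix C).** *Suppose that the domain has Skolem terms, or that J is linearly determined. The following are equivalent:*

1. *J is derivable;*
2. *generation succeeds and Θ ⊨ C_J;*
3. *the algorithm accepts J.*

Generation does not depend on which further terms the domain offers. Applying Theorem 7.7 over L₂, and also over L₀ in the value-determined case, therefore gives the following.

**Corollary 7.8.** *Derivability over L₂ is decidable. On judgments written in L₀, the algorithm for L₂ accepts everything derivable over L₀, and everything it accepts satisfies the conclusion of Theorem 5.1. On EKD's judgments over L₀, it accepts exactly those derivable in their system.*

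### 7.3 Lower Bounds

The hypothesis of Theorem 7.7 cannot simply be omitted, whatever algorithm is used.

**Theorem 7.9 (Undecidability; Appendix D).** *There is an n such that, over L₀ and over L₁, derivability of*

  r:ℕ, p:ℕ, q:ℕ ⊢ 1 ≤ ∃y₁:ℕ. … ∃yₙ:ℕ. 1∧φ

*is undecidable. Over L₀, value checking is also undecidable when all numeric terms have sort ℤ.*

To measure the cost over L₂, consider the existential nodes that step 2 leaves unsolved. On a branch of C_J, group together those not separated by a ∀. The *ghost depth* of J is the greatest number of groups on a branch. Linearly determined judgments have ghost depth 0.

**Theorem 7.10 (Complexity; Appendix D).** *Over L₂, under polynomial-time reductions, derivability is*

1. *coNP-complete for value-determined judgments, for linearly determined judgments, and for judgments of ghost depth 0;*
2. *Π^EXP_{2d}-complete for judgments of ghost depth at most d, for each fixed d ≥ 1;*
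3. *equivalent to the truth of Presburger sentences in general.*

*The lower bounds also hold for any checker that accepts all derivable judgments and only judgments satisfying the conclusion of Theorem 5.1.*

Since Π^EXP_2 contains coNEXP, and coNEXP ≠ coNP, no polynomial-time translation into one quantifier-free arithmetic query exists at ghost depth 1.

## 8 Related Work

**Focused refinement typing.** The rules, the semantics, the soundness argument and value-determinedness are due to EKD. Lemma 7.3 generalizes their lemma that typing solves value-determined indexes. Their conclusion already suggests determining indexes through propositions in order to express termination metrics. Economou [2024] extends the system to modular recursive refinements. To our knowledge that work retains a value-determinedness condition, liberalized by dependencies between indexes. We do not treat its richer measures.

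**Implicit and ghost indexes.** Generating quantified index constraints goes back to Dependent ML [Xi and Pfenning 1999]. Simonet and Pottier [2007] reduce inference for guarded data types to first-order constraint solving. Our generator follows this tradition. Naming intermediate results to keep formulas small is also standard [Flanagan and Saxe 2001].

Tondwalkar, Kolosick and Jhala [2021] support implicit ghost parameters in higher-order types, and prove their inference algorithm sound. Lehmann et al. [2025] instantiate generic refinements by unification and constraint solving. Das and Pfenning [2020] observe that a true formula may need a witness, such as ⌊n/2⌋, that linear terms cannot express. Ueno and Das [2026] infer indexes with templates. Kennedy [1994] infers dimensions by solving linear equations. What we add is completeness for unrestricted quantifiers in EKD's system, the polynomial bound, and the undecidability and complexity results.

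**Witnesses and undecidability.** The test points in Lemma 7.4 follow Cooper [1972]. Akshay et al. [2025] study the size of Presburger Skolem functions. The difficulty of finding terms under equational hypotheses is familiar from simultaneous rigid E-unification [Degtyarev and Voronkov 1996]. The idea of reducing loop contractibility to the existence of a solution comes from distributed computability [Gafni and Koutsoupias 1999; Herlihy and Rajsbaum 1997].

## 9 Conclusion and Future Work

Over an index domain with Skolem terms, focused refinement typing is sound, complete and decidable without the value-determinedness restriction. What the restriction provides is a polynomial-time reduction to one SMT query, and linear determinedness provides that too. Over EKD's own index language, dropping the restriction makes typing undecidable.

We have not treated polymorphism, multi-argument measures, or effects other than divergence. Our witnesses may also depend on distant parts of a program, so good error messages will need further work.

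## A Semantic Metatheory

**Lemma A.1.** *The denotation of every well-formed type is well defined. Moreover:*

1. *if V ∈ ⟦P⟧δ ∩ ⟦P⟧δ', then δ and δ' agree on Ξ(P);*
2. *⟦A⟧δ is upward closed.*

*Proof.* By induction on the type. The cases other than quantifiers and inductive types follow directly from the definitions and the induction hypothesis.

Unions and intersections preserve upward closure. For (1) at ∃a.P, choose witnesses for V under δ and δ'. The extended assignments agree on Ξ(P), so δ and δ' agree on Ξ(P)∖{a}. This does not require a ∈ Ξ(P).

Consider {μF | α = t}. By the condition on pack patterns and (1) at smaller types, a packed witness depends only on its leaf, and not on δ. By (2) at smaller types, it remains the witness when the leaf increases. Algebra bodies mention only pattern variables. So, by induction on trees, the fold is well defined, independent of δ, and unchanged when the tree increases. This gives (2), and agreement on t when t is a variable. Finally, the root of V uses one product of F. Applying (1) to the constants of that product gives agreement on Ξ(F). ∎

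*Proof of Theorem 5.1.* We first record three facts.

- Equivalent types have equal denotations, by induction on their common shape.
- ⟦ι⟧δ = ⟦unroll(ι)⟧δ. In the unrolling, the witnesses must be the folds of the subtrees and, by Lemma A.1, the packed witnesses. The final assertion then says that the fold at the root equals t.
- ⟦P⟧δ is the union of the sets ⟦P°⟧δ', and ⟦N⟧δ is the intersection of the sets ⟦N°⟧δ'. Here δ' ranges over the extensions of δ satisfying Θ_P or Θ_N. This follows by induction on extraction.

Now use induction on derivations, with three further claims. A head denotes a member of its type. A spine s : N ≫ P maps ⟦N⟧δ into ⟦↑P⟧δ. Clauses [P] cl ⇐ N map ⟦P⟧δ into ⟦N⟧δ.

The three facts handle rigid subtyping, `into`, the extraction rules and all premises written with ▹. Instantiation is sound because ⟦[t/a]A⟧δ is ⟦A⟧ at δ extended by the value of t. For `unreachable`, no δ exists. In a `let`, the bound computation returns a member of ⟦P⟧δ, so the induction hypothesis applies to the body. The other rules, except `rec`, restate the meaning of their connective.

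For `rec`, let G be the continuous functional denoted by the body, and put gₖ = Gᵏ(⊥). Write Mⱼ for ⟦M⟧ at δ extended by a = j. We show by induction on k that gₖ ∈ Mⱼ for all j < k. The case k = 0 is vacuous. The claim for k says that gₖ inhabits M^< at a = k, so the premise gives gₖ₊₁ ∈ Mₖ. For j < k, use gₖ ⊑ gₖ₊₁ and upward closure.

By upward closure again, ⊔ₖ gₖ lies in every Mⱼ, and hence in ⟦∀a.M⟧δ ⊆ ⟦N⟧δ. ∎

## B Properties of Constraint Generation

*Proof of Lemma 7.1.* Generation terminates by lexicographic induction on the program term and the number of type connectives, with Sub and Exp ranked just above Sub₀ and Exp₀.

Let the input have size n. Generation never substitutes a compound term for a variable. Thus every inductive type that arises is a subterm of the input, up to renaming and replacement of its index by a variable. Its unrolling has size O(n²). Every other type arises from an input type, a type M^< or such an unrolling, by renaming, extraction and taking subterms. So all types have size O(n²).

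A subtyping call consumes each symbol of its two types at most once. Each node of the program is processed once, and contributes O(n²) symbols apart from its children. The output therefore has O(n³) symbols, and each step takes polynomial time. ∎

**Lemma B.1 (Extraction Is Invertible).** *Θ ⊢ P ≤ Q iff Θ,Θ_P ⊢ P° ≤ Q. Likewise, Θ ⊢ N ≤ M iff Θ,Θ_M ⊢ N ≤ M°.*

*Proof.* The argument is EKD's. For simple P or M there is nothing to prove. Otherwise, right to left is a rule.

For left to right, use mutual induction on the derivation. Derivations can be weakened, because they consult Θ only for sorting and validity. If the last rule is extraction, take its premise. If it is a quantifier, assertion or guard rule, apply the induction hypothesis and reapply the rule. The only other possibilities are × and →. Apply the induction hypothesis to both premises, weaken each by the context extracted from the other, and reapply the rule. ∎

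*Proof of Lemma 7.6.* Represent failure by a constant that is never witnessed. Then no constraint containing it is witnessed.

Substitution changes only the slots of a type, and generation inspects only the sorts of slots. Hence generation commutes with substitution for a freshly opened variable. For example, [t/a]Val(v,P) = Val(v,[t/a]P). The continuations κ passed to Spine commute with substitution in the same way.

We prove the following for all Θ and Γ, by induction on the termination measure. That measure is unchanged by substitution.

- The output of each of Eqv, Sub, Sub₀, Val, Head, Bind, Match, Exp and Exp₀ is witnessed iff the corresponding judgment is derivable. For Sub₀ we assume that the positive subtype or negative supertype is simple. For Exp₀ we assume that the type is simple.
- Spine(s,N,κ) is witnessed iff there is a P with s : N ≫ P and Θ ⊩ κ(P).

The simplicity assumptions hold at every call. Types in Γ and extracted types are simple, as are the components of simple products and arrows.

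For Eqv the claim is the definition of equivalence. For Sub it follows from Lemma B.1, and for Exp from the extraction rule. In all remaining cases no extraction rule applies, so the term and the types select at most one rule. If they select none, generation fails.

Otherwise, the generating equation has one conjunct for each premise of that rule. A premise Θ ⊨ φ becomes the leaf φ. An extension of Θ becomes the corresponding ∀ and ⊃. A choice of t becomes ∃a, whose clause for ⊩ makes the same choice by the substitution property. The induction hypothesis now gives both directions. For an application in a `let`, the claim for Spine supplies the intermediate type P. ∎

## C Properties of Solving

*Proof of Lemma 7.2.* Suppose δ, which includes a value for a, satisfies C. Descend through C without entering any ⊃. At each ∀ choose the default value, and at each ∃ choose a value that makes its body true. Give any remaining variables default values. Bound variables are distinct, so this defines an extension δ' of δ that satisfies E.

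By induction on the steps, every solved variable has under δ' the value of its solution. For a linear step, the integer combination has value k·δ'(u), so the division is exact. Once unfolded, a solution mentions only variables in scope at the node. So if a is solved by t, then C entails a = t, and t is a best witness.

There is at most one step per variable. A linear step solves a rational linear system whose coefficients come from the original equations. This takes polynomial time and gives numbers of polynomial length [Schrijver 1986, Ch. 3]. Multiplication by such a number needs polynomially many definitions, by repeated doubling. ∎

*Proof of Lemma 7.3.* Fix a node ∃a.C. Let S be the final solved set, and put K = K(S).

*Step 1: every variable in K belongs to S.* For sorts with a linear step this is immediate. At any other sort, the only linear terms are variables. No unit step applies, so a generator involving an unsolved variable of that sort must be a difference of two unsolved variables. The sum of the coefficients of those variables therefore vanishes on K. Hence none of them is in K.

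*Step 2: the shape of unrollings.* Call a type *t-measuring* if it is generated by

```
R ::= 1∧(t = t') | P×R | R+R | ∃b.R   (with b ∈ Ξ(R))
```

Its *pending* variables are those that occur in some t' and are not bound within the type.

Induction on patterns shows that U(Q as o, R) has Ξ containing Ξ(Q), and Λ containing Λ(Q). The quantifiers that U introduces are fresh, so they remove nothing contributed by other factors. It follows that the unrolling of {μF | α = t} is t-measuring, has no pending variables, and has Λ containing Λ(F).

Consequently, every type that generation meets is linearly determined. The quantifiers that unrolling introduces are value-determined. Extraction leaves the bodies of the remaining quantifiers unchanged. Renaming, taking subterms and forming M^< also preserve the condition.

*Step 3: the invariant.* Give each of the following calls a *known side* and a *target*:

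| Call | Known side | Target |
|---|---|---|
| Eqv(P,Q), Sub₀(P,Q) | P | Q |
| Sub₀(N,M) | M | N |
| Val(v,Q) | Γ | Q |
| Spine(s,N,κ) | Γ | N |

Suppose that the output of the call occurs in C below no ⊃, and that the free variables of its known side are in S. We claim:

(a) Λ(target) ⊆ K.

(b) If the target is t-measuring and its pending variables are in S, then lin(t) ∈ K.

For Eqv(P,Q), each slot of Q is equated in E with a slot of P. The variables of the latter are free in P or ∀-bound, so they are in S. Thus lin of every slot of Q is in K. The span of these vectors contains Λ(Q), and in (b) the term t occupies a slot.

For the other calls, use induction on the run of the generator. The recursive calls used below satisfy the same assumptions.

- *Unit or shift.* Here Λ is zero, and (b) does not apply.
- *Val(x,Q), or Sub₀ with a rigid target.* The next call has the same target.
- *Product or arrow.* Add the inclusions for the two components. For (b), use the right component.
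- *Injection.* We have Λ(Q₁+Q₂) ⊆ Λ(Qₖ). For (b), the summand Qₖ is t-measuring.
- *Assertion or guard φ.* If φ is an equation then it is in E, so lin(φ) ∈ K in every case. With the induction hypothesis this gives (a). For (b), φ is t = t' with t' over S, so lin(t) ∈ K.
- *Quantifier.* Its Λ is contained in that of its body. For (b) at ∃b.R, part (a) gives b ∈ Ξ(R) ⊆ Λ(R) ⊆ K. So b ∈ S by Step 1, and (b) applies to R.
- *Val(into(v), {μF | α = t}).* By Step 2, parts (a) and (b) for the unrolling give Λ(F) ⊆ K and lin(t) ∈ K.

*Step 4: conclusion.* The constraint C is itself the output of Sub₀, Val or Spine. Its target is the body A of the quantifier on a, and its known side mentions only variables in scope at the node. So Λ(A) ⊆ K. Some form in Λ(A) involves a. Its other variables are in scope, and so lie in K. Hence a ∈ K, and a ∈ S by Step 1. ∎

**Coding L₂ in the integers.** For each sort τ, there are L₂ terms that encode τ in some ℤᵐ and decode it again. An L₂ formula, even one with shared definitions, translates into Presburger arithmetic in polynomial time. Code its variables as tuples of integers, with range conditions. Then name each subterm by new, innermost, universally quantified variables, and assume their defining conditions. These conditions are quantifier-free. For example, q = s ÷ k becomes kq ≤ s < kq+k.

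*Proof of Lemma 7.4.* By the coding, it suffices to find witnesses for Presburger formulas, one integer variable a at a time.

Presburger arithmetic has effective quantifier elimination once congruences are allowed [Cooper 1972]. So the formula is equivalent to a Boolean combination ψ of congruences, conditions not involving a, and inequalities c·a ≤ s, where c > 0 and s does not involve a. Congruences are expressible with ÷, so ψ is a proposition of L₂.

Let m be a positive common multiple of the moduli. Let B consist of 0 and the thresholds s ÷ c. If a solution of ψ is farther than m from every member of B, move it by m towards 0. This crosses no threshold and preserves all congruences. Repeating the move shows that, if ψ has a solution, it has one of the form b+j with b ∈ B and |j| ≤ m.

A nested conditional that returns the first such candidate satisfying ψ, and 0 if there is none, is a best witness. ∎

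*Proof of Theorem 7.7.* If generation fails, all three statements are false, by Lemma 7.6. Otherwise every existential node receives a best witness, by Lemmas 7.2 and 7.3 or by the assumption on the domain.

Substitute these witnesses, innermost first, to obtain a constraint W without ∃. Each substitution preserves truth under every assignment, so W is equivalent to C_J. If Θ ⊨ W, then choosing the same witnesses outermost first shows that Θ ⊩ C_J. A witnessed constraint is true, by induction on its structure. Thus

  Θ ⊩ C_J ⟹ Θ ⊨ C_J ⟹ Θ ⊨ W ⟹ Θ ⊩ C_J.

By Lemma 7.6, these are equivalent to derivability.

Finally, the definitions in ψ_J are acyclic and give each defined variable exactly one value. The universal quantifiers of W are distinct and occur positively, so erasing them preserves validity. Hence ψ_J is valid iff Θ ⊨ W. ∎

## D Lower Bounds

For a constraint C without ⊃, define a type T_C and a value v_C as follows:

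| C | T_C | v_C |
|---|---|---|
| φ | 1∧φ | ⟨⟩ |
| C₁∧C₂ | T_{C₁} × T_{C₂} | ⟨v_{C₁}, v_{C₂}⟩ |
| ∃a.C₁ | ∃a. T_{C₁} | v_{C₁} |
| ∀a.C₁ | ↓∀a. ↑T_{C₁} | {return v_{C₁}} |

By induction, Val(v_C,T_C) is C up to conjuncts tt. Also, ⟦v_C⟧ ∈ ⟦T_C⟧δ iff δ satisfies C. Implications between propositions are written inside leaves, using ¬ and ∨.

*Proof of Theorem 7.9.* Some finitely presented group has an undecidable word problem [Novikov 1955; Boone 1959]. It is the fundamental group of a finite simplicial complex X, say with vertices 1,…,n. So it is undecidable whether a closed edge path w = v₀,…,vₘ in X is null-homotopic. Realize X as

  |X| = { y ∈ ℝⁿ : y ≥ 0, Σyⱼ = 1, supp(y) ∈ X }.

Divide the bottom side of the unit square into m equal closed segments I₁,…,Iₘ, and let I₀ be the union of the other three sides. Put σ₀ = {v₀} and σᵢ = {vᵢ₋₁,vᵢ}. A nonnegative vector y is *allowed at* a point z if supp(y) ∈ X, and supp(y) ⊆ σᵢ whenever z ∈ Iᵢ. A *filling* is a continuous map g from the square to |X| such that g(z) is allowed at z for every z.

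A null-homotopy of w relative to its base point is a filling. Conversely, at each boundary point, a filling and the standard parametrization of w lie in a common simplex. They are therefore homotopic along straight lines. So a filling exists iff w is null-homotopic.

Let φ_w say:

> if r ≥ 1, p ≤ r and q ≤ r, then Σyⱼ ≥ r and y is allowed at (p/r, q/r).

This is a proposition of L₀. Membership in Iᵢ is a Boolean combination of linear inequalities in r, p and q, and the support conditions are Boolean combinations of the atoms yⱼ = 0. By Lemma 7.6, the subtyping judgment for φ_w is derivable iff there are terms tⱼ(r,p,q) that make φ_w valid. We show that such terms exist iff a filling does.

*From a filling to terms of L₀.* The open sets {z : g(z)ⱼ > 0} cover the square. By the Lebesgue number lemma, there is an ℓ with the following property. For each c ∈ {0,…,ℓ}², some vertex h(c) satisfies g(z)_{h(c)} > 0 whenever ‖z − c/ℓ‖∞ < 1/ℓ. Define

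  b_c = r ∸ max(|ℓp − c₁r|, |ℓq − c₂r|),  tⱼ = 2 · Σ_{h(c)=j} b_c.

These are terms of L₀, since |s − s'| = (s ∸ s') + (s' ∸ s) and max(s,s') = s + (s' ∸ s).

Put z = (p/r, q/r). Then b_c > 0 iff ‖z − c/ℓ‖∞ < 1/ℓ. Hence supp(t) ⊆ supp(g(z)), so t is allowed at z. A nearest grid point has b_c ≥ r/2, so Σtⱼ ≥ r.

*From terms of L₁ to a filling.* After projections of pairs are reduced, a numeric term t contains no propositions. Define a real function t^∞ as follows. Replace numerals by 0, replace s ÷ k by s/k, and replace s ∸ s' by max(0, s − s'). Replace the two coercions by the identity and max(0,·). By induction on t, the function t^∞ is continuous and positively homogeneous, and t − t^∞ is bounded on ℕ³.

Put f(z) = (tⱼ^∞(1,z))ⱼ. For a rational point z = (p/r, q/r) of the square,

  f(z) = lim_{k→∞} t(kr,kp,kq)/(kr).

The vectors allowed at z form a closed cone. So f(z) is allowed at z, and Σfⱼ(z) ≥ 1. Rational points are dense in the square and in each Iᵢ, so by continuity both properties hold at every z. Then f/Σfⱼ is a filling. Since L₀ ⊆ L₁, the first claim follows for both languages.

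*The sort ℤ.* Solvability over ℤ of systems of equations u = 1, u+v = w and u·v = w is undecidable [Matiyasevich 1970]. Quantify the unknowns existentially, keep the linear equations, and replace each u·v = w by

  ∀x. ∃y. (x ≠ 0 ∨ y = 0) ∧ (x ≠ 1 ∨ y = u) ∧ (x ≠ v ∨ y = w).

In L₀, closed integer terms denote exactly the integers. Integer terms in x denote exactly the affine functions with integer coefficients. The first two conjuncts force y = ux, and the third then says uv = w. So the resulting constraint C is witnessed iff the system is solvable. Apply Lemma 7.6 to v_C ⇐ T_C. ∎

*Proof of Theorem 7.10.* We use two known results.

- Satisfiability of quantifier-free linear integer arithmetic is in NP [Schrijver 1986, Ch. 17].
- For fixed i ≥ 1, truth of Presburger sentences with i+1 alternating quantifier blocks, the first existential, is Σ^EXP_i-complete [Haase 2014]. Dually, it is Π^EXP_i-complete when the first block is universal.

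*Upper bounds.* By Theorem 7.7, we must decide Θ ⊨ C_J. Substitute the solutions from step 2, keeping their definitions shared.

At ghost depth 0, this gives a quantifier-free validity problem of polynomial size. At ghost depth d, all quantifiers are distinct and occur positively, and each branch has at most d existential groups. Moving the quantifiers outward, level by level, gives a prefix ∀(∃∀)ᵈ. The coding in Appendix C adds variables only to the last block. So the problem lies in Π^EXP_{2d}. With no bound on d, the same translation produces a Presburger sentence in polynomial time.

*Lower bounds.* For (1), use the value-determined judgment ⟨⟩ ⇐ 1∧φ, where φ encodes a propositional formula over Boolean variables in Θ.

For (2) and (3), take a prenex Presburger sentence whose last block is universal. Remove its binary coefficients by defining successive doublings in that block. The result is a constraint C. If it has 2d+1 blocks, then v_C ⇐ T_C has ghost depth at most d. By Theorem 7.7, this judgment is derivable iff C is true.

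In each reduction, true instances give derivable judgments, and false instances give judgments that violate the conclusion of Theorem 5.1. This proves the final claim. ∎
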